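# Almost-Optimal Worst-Case Dynamic Algorithms for Graph Neural Networks with Non-Linear Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Banihashem, Hajiaghayi, JafariRaviz, Lattanzi and Mittal recently showed how to maintain the fixed point of a non-linear graph propagation under edge insertions and deletions. Their amortized update time is $O(B/(\delta^2\epsilon))$, where $\epsilon$ is the degree-normalized error, $B$ bounds the fixed point, and $1-\delta$ is the contraction factor.

We give a deterministic algorithm for the same model with **worst-case** update time $\frac{B}{\delta\epsilon}N^{o(1)}$, where $N=nB/(\delta\epsilon)$ and $n$ is the number of nodes. It handles every activation allowed in that work, including non-monotone ones. We also prove that every algorithm that stores its output explicitly needs amortized time $\Omega(B/(\delta\epsilon))$, so our bound is optimal up to the subpolynomial factor. The main ingredient is a static algorithm that computes the non-linear fixed point with logarithmically many minimum-cost flow computations.

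## 1 Introduction

Many scalable Graph Neural Networks (GNNs) first propagate node features along the edges and then train a classifier on the result. When the graph changes, the propagated features must be kept up to date.

Dynamic algorithms were first developed for linear propagation, which is Personalized PageRank (PPR) [ZLG16, ZWW+22]. Banihashem et al. [BHJ+26] extended the push method to any $K$-Lipschitz activation with $K\le1$, and to arbitrary update sequences. Let $\alpha$ be the teleportation probability and put $\delta=1-K(1-\alpha)$, so that $\delta=\alpha$ for ReLU and tanh. For $\epsilon\le B$, their main theorem gives amortized update time $O(B/(\delta^2\epsilon))$.

This theorem gives no comparable bound for a single update. It is also quadratic in $1/\delta$, which is large for long-range propagation: the experiments of [BHJ+26] use $\alpha$ as small as $10^{-3}$. Their $\Omega(1/\epsilon)$ lower bound is stated only for their own algorithm and for constant $\alpha$. We ask what the optimal update time is, and whether every single update can meet it.

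**Our Contributions.** We answer both questions up to a subpolynomial factor. Below, $m$ is the volume of the initial graph, $F$ applies the activations, and $s$ is the input.

| | Update time | Guarantee | Initialization |
|---|---|---|---|
| [BHJ+26] | $O\big(\frac{B}{\delta^2\epsilon}\big)$ | amortized | $O\big(\frac{\lVert D^\beta F(\alpha s)\rVert_1}{\delta^2\epsilon}\big)$ |
| Theorem 2.8 | $\frac{B}{\delta\epsilon}\min\{N^{o(1)},\ \delta^{-1}\log^{O(1)}N\}$ | worst case | $m^{1+o(1)}\log^{O(1)}N$ |
| Theorem 2.9 | $\Omega\big(\frac{B}{\delta\epsilon}\big)$ | any explicit algorithm | |

For example, take $B=1$ and $\delta=\epsilon=n^{-1/3}$. The earlier bound is $O(n)$ amortized, ours is $n^{2/3+o(1)}$ in the worst case, and $\Omega(n^{2/3})$ is necessary. For constant $\delta$ the earlier amortized bound is already optimal, and we obtain a worst-case bound at a polylogarithmic cost.

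**Our Techniques.** The algorithm has three parts.

1. *A static solver.* With one variable per edge, the fixed point minimizes a convex function, even for non-monotone activations. We split any descent direction into a flow part and a potential-difference part, losing only a constant factor. A constant number of minimum-cost flow computations then removes a constant fraction of the optimality gap, whatever the value of $\delta$.
2. *Localization.* The change caused by a batch of updates is bounded entrywise by a linear PageRank vector. We find the nodes where this vector is large and run the static solver only there.
3. *A schedule.* We repair batches of all dyadic lengths in the background. Errors then accumulate over only $O(\log n)$ repairs, and the work is spread evenly over the updates.

**Related Work.** For static linear PPR, the $O(1/(\alpha\epsilon))$ local push bound [ACL06] has been improved to $\tilde O(1/\epsilon^2)$ [WY26] and $\tilde O(1/(\sqrt\alpha\,\epsilon))$ [CWY26, Zho26]. Li, Xu, Yang and Zhou [LXYZ26] reached $\epsilon^{-1-o(1)}$ expected work for one seed, with idealized linear solves. We need a deterministic version for many sources and prove it by a different method, but we do not claim that exponent as new. These works treat neither non-linear activations nor edge updates.

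Non-decreasing activations lead to Laplacian problems with convex node terms, a type of problem with fast static algorithms [CPW21, CKL+22]. We know of no earlier almost-linear solver for general Lipschitz activations.

Several of our tools are borrowed. The rotation that turns a Lipschitz function into a monotone one is Minty's [Min62]. The outer loop of the static solver is iterative refinement, as in [AKPS19, CPW21], and the duality between flows and potentials is classical [Roc84, AHO03]. Lowering electrical energy along cycles comes from [KOSZ13]. Liu [Liu25] detects nodes through the flow on auxiliary arcs and charges each detection to the movement of the flow, as we do. The schedule adapts the logarithmic method [BS80, OvL81]. We use two results as black boxes, from [BCK+23] and [CKL+24], and state them in Appendix A.

## 2 Dynamic Non-linearity in the Worst Case

### 2.1 Preliminaries

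Let $G=(V,E)$ be an undirected, unweighted graph on $n\ge2$ nodes. Each node has a permanent loop, which contributes one to its degree $d_v$. Let $A$ and $D$ be the adjacency and degree matrices, $P=D^{-1}A$, and $\operatorname{vol}(S)=\sum_{v\in S}d_v$. The target is the solution of
$$z^*_v=f_v\Big(\alpha s_v+(1-\alpha)\big(D^{-\beta}AD^{\beta-1}z^*\big)_v\Big),\qquad v\in V. \tag{1}$$
Our assumptions are those of [BHJ+26]:

- $\alpha\in(0,1)$ and $\beta\in[0,1]$;
- every $f_v$ is $K$-Lipschitz, with $K\le1$;
- $\|D^{\beta-1}z^*\|_\infty\le B$ on every graph.

The algorithm is given $B$. By [BHJ+26], the value $(\max_v|f_v(0)|+K\alpha\|s\|_\infty)/\delta$ is always valid. Real arithmetic, powers of degrees, and evaluations of $f_v$ have unit cost. An algorithm is *explicit* if after each update it holds an array $z$ with $|z_v-z_v^*|\le\epsilon d_v^{1-\beta}$ for all $v$.

We assume $\epsilon\le B$, since otherwise $z=0$ is a valid output. Replacing $\delta$ by $\min\{\delta,1/2\}$ changes only constants, so we assume $\delta\le1/2$. Put $\rho=1-\delta$ and $N=nB/(\delta\epsilon)$.

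In the variables $x=D^{\beta-1}z$, equation (1) reads
$$x^*_v=g_v\big((Px^*)_v\big),\qquad g_v(y)=d_v^{\beta-1}f_v\big(\alpha s_v+(1-\alpha)d_v^{1-\beta}y\big). \tag{2}$$
Each $g_v$ is $\rho$-Lipschitz. Hence (2) is a contraction in the maximum norm and has a unique solution. We have $\|x^*\|_\infty\le B$, and our goal is $\|x-x^*\|_\infty\le\epsilon$. Proofs not given in this section are in Appendix A.

### 2.2 Static Propagation

Plain iteration of (2) takes $O(m\delta^{-1}\log(2B/\epsilon))$ time on a graph of volume $m$. We remove the factor $\delta^{-1}$.

**Theorem 2.1 (Static solver).** *Let $G$ have volume $m$ and a loop at every node. Let the $g_v$ be arbitrary $\rho$-Lipschitz functions such that the solution of $x_v^*=g_v((Px^*)_v)$ has $\|x^*\|_\infty\le B$. A deterministic procedure* Solve *finds $x$ with $\|x-x^*\|_\infty\le\epsilon$ in time $m^{1+o(1)}\log^{O(1)}(B/(\delta\epsilon))$.*

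To describe the procedure, scale so that $B=1$ and clip the values of each $g_v$ to $[-1,1]$. This preserves the fixed point and the Lipschitz bound. Define $h_v:\mathbb R\to\mathbb R$ by
$$h_v\Big(\frac{y+g_v(y)}2\Big)=\frac{y-g_v(y)}2 .$$
This is well defined because $y\mapsto y+g_v(y)$ is an increasing bijection. A difference quotient $\sigma\in[-\rho,\rho]$ of $g_v$ becomes the quotient $(1-\sigma)/(1+\sigma)$ of $h_v$. So all difference quotients of $h_v$ lie in $[\delta/2,2/\delta]$.

A *port* is a pair $(v,e)$ with $v\in e$. A loop has one port, so node $v$ has $d_v$ ports. For $p\in\mathbb R^E$, write $\bar p_v=d_v^{-1}\sum_{e\ni v}p_e$ and define
$$\Phi(p)=\frac12\sum_{(v,e)}(p_e-\bar p_v)^2+\sum_v d_v\int_0^{\bar p_v}h_v .$$

**Lemma 2.2.** *The function $\Phi$ is convex, and its minimizer is $p^*_{uv}=(x_u^*+x_v^*)/2$. In particular, $p^*_{vv}=x_v^*$. Moreover,*
$$\frac\delta4\|p-p^*\|_2^2\le\Phi(p)-\Phi(p^*)\le\frac1\delta\sum_{(v,e)}(p_e-p_e^*)^2 .$$

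Fix $p$. Let $a_e$ be the average of $p_e-\bar p_v$ over the endpoints $v$ of $e$, and let $R_v(t)=\int_{\bar p_v}^{\bar p_v+t}h_v$. Each $R_v$ is convex and vanishes at $0$. Expanding the squares gives
$$\mathcal G(\Delta):=\Phi(p+\Delta)-\Phi(p)=\sum_{(v,e)}\Big[a_e\Delta_e+\tfrac12(\Delta_e-\bar\Delta_v)^2+R_v(\bar\Delta_v)\Big].$$
We compare $\mathcal G$ with two functions, where $c\in\mathbb R^V$:
$$\mathcal F(\Delta)=\sum_{(v,e)}\Big[a_e\Delta_e+\tfrac12\Delta_e^2+R_v(\bar\Delta_v)\Big],$$
$$\mathcal T(\Delta,c)=\sum_{(v,e)}\Big[a_e\Delta_e+\tfrac12(\Delta_e-c_v)^2+R_v(\Delta_e)\Big].$$
Minimizing $\mathcal F$ is a convex-cost flow problem, and minimizing $\mathcal T$ is the dual of one. The next lemma shows that together they capture a constant fraction of any possible progress.

**Lemma 2.3 (Splitting).** *For all $\Delta$ and $c$, we have $\mathcal G(\Delta)\le\mathcal F(\Delta)$ and $\mathcal G(\Delta)\le\mathcal T(\Delta,c)$. Conversely, given $\Delta$, put $c=\bar\Delta$, $\Delta'_{uv}=\operatorname{median}(0,c_u,c_v)$ and $\Delta''=\Delta-\Delta'$. Then*
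$$\mathcal T(\Delta'/4,\,c/4)+\mathcal F(\Delta''/4)\le\mathcal G(\Delta)/4 .$$

Solve starts at $p=0$. In each round it approximately minimizes $\mathcal F$ and $\mathcal T$, and adds the average of the two steps to $p$. After logarithmically many rounds it outputs $x_v=p_{vv}$.

### 2.3 Graph Updates

Let $G_t$ be the graph after $t$ updates, and let $x_t^*$ be its fixed point. The effect of a batch of updates is bounded by a linear system that does not involve the activations.

**Lemma 2.4.** *Let $k_v$ count the updates in $(t_0,t_1]$ that are incident to $v$, and let $A,D$ belong to $G_{t_1}$. Then, entrywise,*
$$|x^*_{t_1}-x^*_{t_0}|\le(D-\rho A)^{-1}(2Bk).$$

The large entries of the right-hand side can be found locally.

**Lemma 2.5.** *Let $b\ge0$ have $k_0$ non-zero entries, and let $w=(D-\rho A)^{-1}b$. Let $0<\epsilon'\le\|b\|_1$, and suppose that $\nu=\|b\|_1/(\delta\epsilon')$ is $N^{O(1)}$. A deterministic procedure* Locate *finds a set $S$ with $w_v\le\epsilon'$ for all $v\notin S$. It can be implemented with either of the following bounds:*

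1. *both the time and $\operatorname{vol}(S)$ are at most $(k_0+\nu)N^{o(1)}$;*
2. *the time is $(k_0+\nu/\delta)\log^{O(1)}N$, and $\operatorname{vol}(S)\le2\nu$.*

From now on, let $J=\lceil2\log_2n\rceil$ and $\epsilon'=\epsilon/(5J+1)$.

> **Algorithm 1: Advance$(t_0,t_1,x)$**
>
> 1. Run Locate on $G_{t_1}$ with $b=2Bk$ from Lemma 2.4 and threshold $\epsilon'$. Let $S$ be the result.
> 2. For $v\in S$, let $d_v^S$ be its degree in $G_{t_1}[S]$. Using the degrees, neighbors and functions $g_v$ of $G_{t_1}$, define
> $$\tilde g_v(y)=g_v\Big(\frac{d_v^Sy+\sum_{u\sim v,\,u\notin S}x_u}{d_v}\Big).$$
> 3. Run Solve on $G_{t_1}[S]$ with functions $\tilde g_v$, bound $2B$ and accuracy $\epsilon'$.
> 4. Return $S$ and the vector $x'$ that has the new values on $S$ and equals $x$ elsewhere. Store $x'$ as a dictionary on $S$ and a pointer to $x$.

**Lemma 2.6.** *Suppose that $\|x-x^*_{t_0}\|_\infty\le\lambda\le B-\epsilon'$ and $1\le t_1-t_0\le3n^2$. Then:*

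1. *$\|x'-x^*_{t_1}\|_\infty\le\lambda+2\epsilon'$;*
2. *$|x^*_{t_1}(v)-x^*_t(v)|\le\epsilon'$ for all $v\notin S$ and $t\in[t_0,t_1]$.*

*If each access to $x$ or $G_{t_1}$ takes $\log^{O(1)}n$ time, then* Advance *can be implemented in time $(t_1-t_0)\,C_{\rm adv}$, where*
$$C_{\rm adv}=\frac B{\delta\epsilon}\min\{N^{o(1)},\ \delta^{-1}\log^{O(1)}N\}.$$

### 2.4 Dynamic Algorithm

We store the graph in balanced search trees with path copying. An edge update, or an access to any earlier graph $G_t$, then takes $O(\log n)$ worst-case time. We also keep the list of updates, an array $\hat x$, and the output $z_v=d_v^{1-\beta}\hat x_v$.

For each level $j\in\{0,\dots,J\}$ and each multiple $t$ of $2^j$, we compute a snapshot $x^{j,t}$ that approximates $x^*_t$. Initially we run Solve on $G_0$ with accuracy $\epsilon'$, and use the result as $\hat x$ and as every $x^{j,0}$.

For $t>0$, the snapshot is computed by the following job. Its work is spread over the $2^j$ updates $t,\dots,t+2^j-1$.

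> **Algorithm 2: Job$(j,t)$**
>
> 1. If $j=J$, compute $x^{J,t}$ by running Solve on $G_t$ with accuracy $\epsilon'$, and set $S=V$.
> 2. If $j<J$, let $t_0$ be the largest non-negative multiple of $2^{j+1}$ that is at most $t-2^{j+1}$, or $0$ if there is none. Set $(S,x^{j,t})=\text{Advance}(t_0,t,x^{j+1,t_0})$.
> 3. *Refresh* each $v\in S$: set $\hat x_v=x^{0,t'}_v$ and recompute $z_v$, where $t'$ is the update being processed at that moment.

To process update $t$, we change the graph and recompute $z_v$ at the two endpoints. We then run all of Job$(0,t)$. Finally, we perform one share of the active job at each higher level.

Every snapshot is ready when it is read. Indeed, Job$(j+1,t_0)$ ends by update $t_0+2^{j+1}-1<t$, and $x^{0,t'}$ is computed before any refresh of update $t'$.

**Lemma 2.7.** *Every snapshot satisfies $\|x^{j,t}-x_t^*\|_\infty\le(2(J-j)+1)\epsilon'$. After every update $t$, we have $\|\hat x-x_t^*\|_\infty\le\epsilon$.*

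### 2.5 Time Analysis

**Theorem 2.8 (Worst-case cost).** *Under the assumptions of Section 2.1, a deterministic algorithm maintains an array $z$ with $|z_v-z_v^*|\le\epsilon d_v^{1-\beta}$ for all $v$, under any sequence of edge insertions and deletions. Initialization on a graph of volume $m$ takes $m^{1+o(1)}\log^{O(1)}N$ time. Every update takes time at most*
$$\frac B{\delta\epsilon}\cdot\min\Big\{N^{o(1)},\ \frac{\log^{O(1)}N}{\delta}\Big\}.$$

*Proof.* Lemma 2.7 gives correctness, and Theorem 2.1 gives the initialization time. Reading an entry of a snapshot consults at most $J+1$ dictionaries, so it takes $O(\log^2n)$ time.

A job at level $j<J$ has $t-t_0\le3\cdot2^j\le3n^2$. By Lemma 2.6 it costs $2^jC_{\rm adv}\log^{O(1)}n$, including its refreshes. A job at level $J$ works on a graph of volume at most $n^2\le2^J$. It meets the same bound by using the faster of Solve and plain iteration.

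Each job is spread over $2^j$ updates, and at most $J+1$ jobs are active at a time. An update therefore costs $C_{\rm adv}\log^{O(1)}n$. ∎

The following theorem shows that the factor $B/(\delta\epsilon)$ is necessary, even with randomization and amortization.

**Theorem 2.9 (Lower bound).** *Let $f_v(y)=y$ for all $v$, $\delta=\alpha\le1/2$, $\beta\in[0,1]$ and $\epsilon\le B/600$. There is an instance with $\|s\|_\infty=B$ on $\Theta(B/(\delta\epsilon))$ nodes, and an infinite update sequence, on which every explicit algorithm changes $\Omega(B/(\delta\epsilon))$ output entries in every update.*

For the identity activation, $B=\|s\|_\infty$ is a valid bound on every graph. Adding isolated nodes gives the same lower bound for every larger $n$.

## 3 Dynamic Algorithm With Feature Mixing

Banihashem et al. leave open the maintenance of a propagation that mixes feature dimensions. The second bound of Theorem 2.8 extends to this setting, provided that the mixing is fixed and keeps the Lipschitz condition.

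**Corollary 3.1.** *Let $s_v$ and $z_v$ lie in $\mathbb R^q$, and read $|\cdot|$ as a fixed norm on $\mathbb R^q$. Suppose that each $f_v:\mathbb R^q\to\mathbb R^q$ is $K$-Lipschitz in this norm, with $K\le1$. Then the guarantee of Theorem 2.8 can be maintained with $\frac{B}{\delta^2\epsilon}\log^{O(1)}N$ vector operations and evaluations of the $f_v$ per update, in the worst case.*

*Proof.* Use the second implementation of Locate, and replace Solve by plain iteration throughout. The proofs of Lemmas 2.4, 2.6 and 2.7 use the node values only through homogeneity, the triangle inequality and the Lipschitz bound. They therefore hold for any norm. The input to Locate remains scalar. ∎

For example, $f_v(y)$ may be $\operatorname{ReLU}(\Theta y)$ for a trained matrix $\Theta$ with spectral norm at most one.

## 4 Conclusion

Up to a factor $N^{o(1)}$, explicit maintenance of non-linear propagation costs $B/(\delta\epsilon)$ per update, both amortized and in the worst case. Three limitations remain. The subpolynomial factor depends on $n$ and comes from flow algorithms that are not currently practical. The lower bound does not apply to data structures that compute entries only on request. With feature mixing, our dependence on $1/\delta$ is still quadratic.

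## Appendix A: Omitted Lemmas and Proofs of Section 2

### A.1 The Static Solver

**Proof of Lemma 2.2.** The function $\Phi$ is convex because each $h_v$ is increasing. Its partial derivatives are
$$\frac{\partial\Phi}{\partial p_e}=\sum_{v\in e}\big(p_e-\bar p_v+h_v(\bar p_v)\big).$$
Let $y=Px^*$. Then $\bar p^*_v=(y_v+x_v^*)/2$ and $x_v^*=g_v(y_v)$, so $\bar p_v^*-h_v(\bar p_v^*)=x_v^*$. The derivative at $p^*$ is thus $\sum_{v\in e}(p_e^*-x_v^*)$, which is zero for both loops and ordinary edges.

Let $\Delta=p-p^*$. By the bounds on the difference quotients of $h_v$,
$$\Phi(p)-\Phi(p^*)=\frac12\sum_{(v,e)}(\Delta_e-\bar\Delta_v)^2+\sum_v\theta_vd_v\bar\Delta_v^2$$
for some $\theta_v\in[\delta/4,1/\delta]$. Both inequalities now follow from the identity $\sum_{e\ni v}\Delta_e^2=\sum_{e\ni v}(\Delta_e-\bar\Delta_v)^2+d_v\bar\Delta_v^2$. ∎

**Proof of Lemma 2.3.** The mean minimizes the sum of squared deviations, and $d_vR_v(\bar\Delta_v)\le\sum_{e\ni v}R_v(\Delta_e)$ by Jensen's inequality. This gives the two upper bounds on $\mathcal G$. For the converse, we compare the three kinds of terms.

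*Linear terms.* These agree on the two sides, since $\Delta'+\Delta''=\Delta$.

*Node terms.* The median of three numbers lies between any two of them. So at each port we can write $\Delta'_e=\omega_{ve}c_v$ with $\omega_{ve}\in[0,1]$. Let $\bar\omega_v$ be the average of $\omega_{ve}$ over $e\ni v$. Then $\bar\Delta''_v=(1-\bar\omega_v)c_v$. Convexity gives $R_v(\theta t)\le\theta R_v(t)$ for $\theta\in[0,1]$, and therefore
$$\sum_{e\ni v}R_v(\Delta'_e/4)+d_vR_v(\bar\Delta''_v/4)\le\frac{d_v\bar\omega_v+d_v(1-\bar\omega_v)}4R_v(c_v)=\frac{d_v}4R_v(c_v).$$

*Quadratic terms.* For an edge $e$, put $q_e=\sum_{v\in e}(\Delta_e-c_v)^2$. If $e=uv$ is not a loop, then $\Delta'_e$ lies between $c_u$ and $c_v$. Hence
$$\sum_{v\in e}(\Delta'_e-c_v)^2\le(c_u-c_v)^2\le2q_e,\qquad \sum_{v\in e}(\Delta''_e)^2\le2\max_{v\in e}(\Delta_e-c_v)^2\le2q_e .$$
For a loop, these two sums equal $0$ and $q_e$. The quadratic terms on the left therefore total at most $\frac1{16}\cdot\frac12\sum_e4q_e$. This is a quarter of the quadratic part of $\mathcal G(\Delta)$. ∎

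We minimize $\mathcal F$ and $\mathcal T$ with the following result.

**Theorem A.1 ([BCK+23, Theorem 1.1]).** *Consider a graph with $k$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $C$ in absolute value. An exact minimum-cost flow can be computed deterministically in time $k^{1+o(1)}\log U\log C$.*

A *tension* on a directed graph is a vector of differences of node potentials along the arcs. Both tensions and circulations may have negative entries.

**Lemma A.2.** *Let $\mathcal L$ be the space of circulations, or the space of tensions, of a directed graph with $k$ arcs. Let $U\ge2$ be a power of two. Let $\Psi(u)=\sum_a\psi_a(u_a)$, where each $\psi_a$ is convex, $\psi_a(0)=0$, $|\psi_a'(0)|\le U$, and $\psi'_a$ is $U$-Lipschitz. We can find $u\in\mathcal L$ such that*
$$\Psi(u)\le\tfrac12\Psi(u^\circ)+1/U\quad\text{for all }u^\circ\in\mathcal L\text{ with }\|u^\circ\|_\infty\le U .$$
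*This takes $k^{1+o(1)}\log^{O(1)}U$ time and $O(k\log(kU))$ evaluations of derivatives to accuracy $(kU)^{-O(1)}$.*

*Proof.* Let $\sigma$ be the largest power of two that is at most $1/(3kU^3)$. Cut $[-U,U]$ at $0,\pm\sigma,\pm2\sigma,\pm4\sigma,\dots$. Let $\tilde\psi_a$ be the continuous piecewise linear function that vanishes at $0$ and whose slope on each piece is $\psi'_a$ at the endpoint farther from $0$. For $t>0$, the slope at $t$ lies between $\psi_a'(t)$ and $\psi_a'(2t)+U\sigma$. The case $t<0$ is symmetric. Integrating gives
$$\psi_a(t)\le\tilde\psi_a(t)\le\tfrac12\psi_a(2t)+U^2\sigma\qquad(|t|\le U).$$

Approximate each slope within $\sigma$ by a multiple of $\sigma$, and take running maxima from left to right. The true slopes are non-decreasing, so the error stays at most $\sigma$. We obtain a convex function $\hat\psi_a$ with $|\hat\psi_a-\tilde\psi_a|\le U\sigma$ on $[-U,U]$. Set it to $+\infty$ outside this interval. Let $u$ minimize $\sum_a\hat\psi_a$ over $\mathcal L$. Comparing $u$ with $u^\circ/2$ gives
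$$\Psi(u)\le\tfrac12\Psi(u^\circ)+k\sigma(U^2+2U)\le\tfrac12\Psi(u^\circ)+1/U.$$

It remains to compute $u$. For circulations, use one arc for each linear piece, reversed for the pieces left of $0$. In units of $\sigma$, all capacities and costs are integers of size $(kU)^{O(1)}$, so Theorem A.1 applies.

For tensions, consider the convex conjugates $\hat\psi^*_a$. They are piecewise linear, with slopes and breakpoints exchanged. By linear programming duality, some circulation $\varphi$ minimizes $\sum_a\hat\psi_a^*(\varphi_a)$. For any such $\varphi$, the optimal tensions are exactly those with $u_a\in\partial\hat\psi_a^*(\varphi_a)$ for all $a$.

There is an optimal $\varphi$ in which the arcs that are not at a breakpoint form a forest, since flow can be moved around a cycle of such arcs at no cost until one reaches a breakpoint. Its entries are $O(kU^2)$. We may therefore impose capacities of this size and find an optimal $\varphi$ by Theorem A.1.

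The conditions on $u$ now form a feasible system of difference constraints, which is solved by shortest-path distances from an added source. To find these distances, send one unit from the source to every node at minimum cost. The arcs that carry flow are tight and reach every node, so a search along them gives all the distances. ∎

**Proof of Theorem 2.1.** We first put $\mathcal T$ and $\mathcal F$ in the form required by Lemma A.2.

For $\mathcal T$, take the nodes $E\cup V\cup\{o\}$, with potentials $\Delta_e$, $c_v$ and $0$. Each port $(v,e)$ gives an arc $(e,v)$ of cost $t^2/2$ and an arc $(e,o)$ of cost $a_et+R_v(t)$. The cost of the resulting tension is $\mathcal T(\Delta,c)$.

For $\mathcal F$, take a node $o$ and two copies $v^+,v^-$ of each $v$. Each port $(v,e)$ with $e=vu$ gives an arc $(v^+,u^-)$ of cost $a_et+t^2/2$. Each node $v$ gives arcs $(o,v^+)$ and $(v^-,o)$, both of cost $\frac12d_vR_v(t/d_v)$. Placing $\Delta_e$ on the arcs of $e$ and $d_v\bar\Delta_v$ on the arcs of $v$ gives a circulation of cost $\mathcal F(\Delta)$.

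Conversely, given any circulation, let $\Delta_e$ be its average on the arcs of $e$. By conservation, $d_v\bar\Delta_v$ is its average on the two arcs of $v$. By convexity, $\mathcal F(\Delta)$ is at most the cost of the circulation. Both networks have $O(m)$ arcs.

Let $\Gamma=\Phi(p)-\Phi(p^*)$. Lemma 2.2 gives $\Gamma\le m/\delta$ at $p=0$. Whenever this bound holds, we have $\|p-p^*\|_2\le2\sqrt m/\delta$. Also $|h_v(t)|\le|t|+1$. So a sufficiently large $U=(m/(\delta\epsilon))^{O(1)}$ meets the hypotheses of Lemma A.2, and bounds the arc values of the two vectors obtained by splitting $\Delta=p^*-p$.

Let $\Delta^F$ and $(\Delta^T,c^T)$ be the solutions from Lemma A.2. By convexity and Lemma 2.3,
$$\mathcal G\Big(\frac{\Delta^F+\Delta^T}2\Big)\le\frac{\mathcal F(\Delta^F)+\mathcal T(\Delta^T,c^T)}2\le\frac{\mathcal F(\Delta''/4)+\mathcal T(\Delta'/4,c/4)}4+\frac1U\le-\frac\Gamma{16}+\frac1U .$$
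Take $U\ge128/(\delta\epsilon^2)$. Then the bound $\Gamma\le m/\delta$ is preserved, and after $O(\log U)$ rounds we have $\Gamma\le32/U\le\delta\epsilon^2/4$. Lemma 2.2 now gives $|p_{vv}-x_v^*|\le\epsilon$.

Finally, the required derivatives involve only values of $h_v$. We have $h_v(t)=y-t$, where $y\in[2t-1,2t+1]$ solves the monotone equation $y+g_v(y)=2t$. Bisection finds $y$ to the required accuracy with $O(\log U)$ evaluations of $g_v$. ∎

### A.2 Locating the Affected Nodes

**Proof of Lemma 2.4.** Write $x=x^*_{t_0}$ and fix $v$. Let $d$ and $d'$ be its degrees at times $t_0$ and $t_1$. Let $\Sigma$ and $\Sigma'$ be the sums of $x$ over its neighbors at these times. Then $|\Sigma|\le dB$, $|\Sigma'-\Sigma|\le k_vB$ and $|d-d'|\le k_v$.

Put $\tilde d=(d')^\beta d^{1-\beta}$, which lies between $d$ and $d'$. With $g_v$ and $P$ taken at time $t_1$,
$$d'g_v((Px)_v)=(d')^\beta f_v\big(\alpha s_v+(1-\alpha)(d')^{-\beta}\Sigma'\big),\qquad \tilde d\,x_v=(d')^\beta f_v\big(\alpha s_v+(1-\alpha)d^{-\beta}\Sigma\big).$$
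The Lipschitz bound gives
$$d'\,|g_v((Px)_v)-x_v|\le\Big|\Sigma'-\frac{\tilde d}d\Sigma\Big|+|\tilde d-d'|B\le k_vB+|d-\tilde d|B+|\tilde d-d'|B\le2k_vB .$$
Since $g_v$ is $\rho$-Lipschitz, the vector $r=|x^*_{t_1}-x|$ satisfies $Dr\le\rho Ar+2Bk$. The matrix $(D-\rho A)^{-1}=\sum_{i\ge0}\rho^iP^iD^{-1}$ is entrywise non-negative, and the claim follows. ∎

**Proof of Lemma 2.5(2).** We use the push method of [ACL06]. Start with $\hat w=0$ and keep the residual $r=b-(D-\rho A)\hat w\ge0$. While some $r_v$ exceeds $\delta\epsilon'd_v/2$, increase $\hat w_v$ by $r_v/d_v$. This takes $O(d_v)$ operations and lowers $\|r\|_1$ by $\delta r_v>\delta^2\epsilon'd_v/2$. The pushes therefore take $O(\nu/\delta)$ operations in total.

Since $(D-\rho A)\mathbf 1=\delta D\mathbf 1$, at the end we have $0\le w-\hat w\le\epsilon'/2$. Output $S=\{v:\hat w_v>\epsilon'/2\}$. Its volume is at most $2\nu$, because $\sum_vd_vw_v=\|b\|_1/\delta$. ∎

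For part (1), we grow a subgraph while maintaining a nearly electrical flow on it. Put $\kappa=\delta/\rho\le1$ and $M=(D-A)+\kappa D=(D-\rho A)/\rho$. Replace $b$ by $b/\rho$, and let $\mu=\|b\|_1$. Then $Mw=b$ and $\nu=\mu/(\kappa\epsilon')$.

Consider an edge set $H\subseteq E$ that covers the support of $b$ and has a node of this support in each of its components. Let $V(H)$ be the set of nodes it covers. Define $M_H$ in the same way as $M$, using only the edges of $H$ and the degrees $d_H$ in $H$. Let $w^H$ solve $M_Hw^H=b$ on $V(H)$ and vanish elsewhere. Then $w^H>0$ on $V(H)$. A node is *closed* if all its edges are in $H$, and *open* otherwise.

The next lemma says that we may stop growing $H$ once $w^H$ is small at the open nodes. Its proof combines the classical ground-state identity with a level-set iteration in the style of De Giorgi.

**Lemma A.3.** *Suppose that $w^H_v\le\Lambda$ at every open node, where $\Lambda>0$. Let $y=\max(w^H-\Lambda,0)$. Then*
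$$y\le w\le y+2\Lambda\Big(2+\log_2\Big(1+\frac\mu{\kappa\Lambda}\Big)\Big).$$

*Proof.* Let $q=\min(w^H,\Lambda)$ and $b'=M_Hq$. The vectors $M_Hw^H$ and $M_H(\Lambda\mathbf 1)$ are non-negative, and the off-diagonal entries of $M_H$ are non-positive. Hence $b'\ge0$. Also,
$$\|b'\|_1=\kappa\sum_vd_H(v)q_v\le\kappa\sum_vd_H(v)w^H_v=\mu .$$
The vector $y$ is supported on closed nodes, whose columns in $M$ and $M_H$ agree. So $r=w-y$ satisfies $Mr=b-M_Hy=b'$. This gives $r\ge0$.

For every vector $\psi$, expanding edge by edge shows that
$$\psi^TM_H\psi-\sum_{v\in V(H)}\frac{b'_v}{q_v}\psi_v^2=\sum_{uv\in H}q_uq_v\Big(\frac{\psi_u}{q_u}-\frac{\psi_v}{q_v}\Big)^2\ge0 .$$
Since $q\le\Lambda$ and $M_H\preceq M$, it follows that
$$\sum_vb'_v\psi_v^2\le\Lambda\,\psi^TM\psi . \tag{3}$$

For $i\ge0$, let $\psi_i$ be $r-2i\Lambda$ clipped to $[0,2\Lambda]$, and let $m_i=\psi_i^Tb'$. The vector $\psi_i$ is a non-decreasing 1-Lipschitz function of $r$, and $0\le\psi_i\le r$. Thus $\psi_i^TM\psi_i\le\psi_i^TMr=m_i$. Entrywise we have $\psi_{i+1}\le\psi_i^2/(2\Lambda)$, so (3) gives $m_{i+1}\le m_i/2$. Hence $m_i\le2^{1-i}\Lambda\mu$.

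If some $r_v\ge2(i+1)\Lambda$, then $4\kappa\Lambda^2\le\psi_i^TM\psi_i\le m_i$, and so $2^i\le\mu/(2\kappa\Lambda)$. This fails for $i=\lceil\log_2(1+\mu/(\kappa\Lambda))\rceil$, which proves the upper bound. ∎

The *network of $H$* has node set $V(H)\cup\{o\}$. Each non-loop edge of $H$ gives an arbitrarily oriented arc of length $\ell_a=1$. Each port $(v,e)$ with $e\in H$ gives a *ground arc* $(v,o)$ of length $\ell_a=\kappa^{-1/2}$.

We consider signed flows $\varphi$ that send $b_v$ units from each $v$ to $o$. Their energy is $\mathcal E(\varphi)=\frac12\sum_a\ell_a^2\varphi_a^2$. By Thomson's principle, the minimum energy is $\frac12b^Tw^H$. It is attained by the flow with value $(w_u^H-w_v^H)/\ell_a^2$ on each arc $a=(u,v)$, where $w_o^H=0$.

**Lemma A.4.** *Suppose that there are potentials $\pi$, with $\pi_o=0$, such that every arc $a=(u,v)$ satisfies $\ell_a^2\varphi_a=\pi_u-\pi_v+\ell_a\xi_a$ with $|\xi_a|\le\eta$. Then*
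$$\mathcal E(\varphi)\le\tfrac12b^Tw^H+\tfrac12\sum_a\xi_a^2,\qquad w_v^H\le\pi_v+(3+2\ln n)\frac\eta{\sqrt\kappa}\quad\text{for all }v\in V(H).$$

*Proof.* The first claim follows from
$$\tfrac12\sum_a\xi_a^2=\mathcal E(\varphi)-b^T\pi+\tfrac12\pi^TM_H\pi\ge\mathcal E(\varphi)-\tfrac12b^Tw^H .$$

For the second, let $r=w^H-\pi$, $\lambda_v=\sqrt\kappa\,r_v/\eta$ and $\psi_v=e^{\lambda_v}$ on $V(H)$, and set $\psi_o=0$. The optimal flow minus $\varphi$ is a circulation, so it is orthogonal to the differences of $\psi$:
$$\sum_{a=(u,v),\ v\ne o}(r_u-r_v-\xi_a)(\psi_u-\psi_v)+\sum_{a=(v,o)}(\kappa r_v-\sqrt\kappa\,\xi_a)\psi_v=0 .$$
A term of the first sum is non-negative unless $|r_u-r_v|\le\eta$. In that case $|\lambda_u-\lambda_v|\le\sqrt\kappa$, and the term is at least $-\eta|\psi_u-\psi_v|\ge-\eta\sqrt\kappa(\psi_u+\psi_v)$. A term of the second sum is at least $\eta\sqrt\kappa(\lambda_v-1)\psi_v$. Therefore
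$$\sum_vd_H(v)(\lambda_v-2)e^{\lambda_v}\le0 .$$
We have $(\lambda-2)e^\lambda\ge-e$ for all $\lambda$, and $\sum_vd_H(v)\le n^2$. So any $\lambda_v\ge3$ satisfies $e^{\lambda_v}\le en^2$, which proves the claim. ∎

We improve the flow with the min-ratio cycle solver of [CKL+24, Definition 3.7 and Theorem 3.8], which is also restated in [Liu25, Section 2.2]. The form below results from scaling flows and gradients by $1/\tau$ and setting the quality, step-size and accuracy parameters to constants. We write $\|\Delta\|_\ell=\sum_a\ell_a|\Delta_a|$.

**Theorem A.5 ([CKL+24]).** *There is a deterministic data structure with the following guarantees, for some $Q=\bar m^{o(1)}$. It is given a number $\tau>0$ and a directed graph that never has more than $\bar m$ arcs, with lengths $\ell$, gradients $\gamma$ and a flow $\varphi$. The lengths, their inverses and $\gamma/\tau$ are polynomially bounded in $\bar m$. Arcs with zero flow may be inserted. An operation* Step *does one of two things:*

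- *It adds to $\varphi$ a circulation $\Delta$ with $\|\Delta\|_\ell\le\tau$ and $\gamma^T\Delta\le-4\tau^2$. It then reports some arcs with their current flows, and the gradients of these arcs may be changed.*
- *It certifies that $\gamma^T\Delta\ge-(Q-1)\tau\|\Delta\|_\ell$ for every circulation $\Delta$.*

*After each operation, $\ell_a|\varphi_a-\hat\varphi_a|\le\tau$, where $\hat\varphi_a$ is the last reported flow of $a$, or its initial flow if it has not been reported. A run with $T$ calls to* Step *reports $O(T)$ arcs. It takes $(\bar m+T)\bar m^{o(1)}$ time, including initialization and output of the final flow.*

**Proof of Lemma 2.5(1).** Choose a constant $c$ with $k_0+\nu\le N^{c-1}$, and a value $Q=N^{o(1)}$ that is valid in Theorem A.5 for all $\bar m\le N^c$. Let $Z=CQ\log N$ for a large constant $C$. Let $I$ be the least non-negative integer with $2^I\ge4(I+3)Z\nu$. Then $I=O(\log N)$ and $2^I=O(Z\nu\log N)$. For large enough $C$, we have $Z\ge\max\{3QI,\ 5+2\ln n\}$. Put
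$$X=\mu/\sqrt\kappa,\qquad \eta_i=2^{-i}X,\qquad \tau_i=\eta_i/Q .$$

*The procedure.* Initially $H$ consists of the loops at the support of $b$, and $\varphi$ sends $b_v$ along the ground arc of $v$. We run phases $i=0,\dots,I$.

Phase $i$ initializes Theorem A.5 with the current network and flow, and with $\tau=\tau_i$. It keeps $\gamma_a=\ell_a^2\hat\varphi_a$ and calls Step until it receives a certificate.

A ground arc $a=(v,o)$ *fires* when $\ell_a\hat\varphi_a\ge Z\eta_i$, unless it has fired before in any phase. We test this at the start of each phase and whenever $a$ is reported. If $a$ fires and $v$ is open, we add one missing edge of $v$ to $H$ and insert its arcs with zero flow. One pointer per adjacency list finds the missing edges in total time $|H|\log^{O(1)}n$. New network nodes come from a pool of isolated nodes created at initialization.

After phase $I$, we output the set $S$ of closed nodes.

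*The state after a phase.* We always have $|\gamma_a-\ell_a^2\varphi_a|\le\tau_i\ell_a$. Each successful step therefore lowers the energy by at least $4\tau_i^2-\tau_i^2-\tau_i^2/2\ge2\tau_i^2$.

The certificate at the end of phase $i$ gives $\sum_a\ell_a^2\varphi_a\Delta_a\ge-\eta_i\|\Delta\|_\ell$ for every circulation $\Delta$. So the forward and backward arc costs $\eta_i\ell_a\pm\ell_a^2\varphi_a$ create no negative cycle. Shortest-path potentials for these costs satisfy the hypothesis of Lemma A.4 with $\eta=\eta_i$.

Every open node $v\in V(H)$ has an unfired ground arc, because each firing at $v$ creates a new one. That arc has $\ell_a\varphi_a\le(Z+1)\eta_i$, so $\pi_v\le(Z+2)\eta_i/\sqrt\kappa$. Lemma A.4 then gives
$$w_v^H\le\Lambda_i:=2Z\eta_i/\sqrt\kappa\qquad\text{at every open node }v. \tag{4}$$

*Correctness.* We have $\Lambda_I=2^{1-I}Z\nu\epsilon'$ and $\mu/(\kappa\Lambda_I)\le2^I$. By (4) and Lemma A.3, every open node satisfies $w_v\le2\Lambda_I(I+3)\le\epsilon'$.

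*Running time.* Let $T_i$ be the number of successful steps in phase $i$, and let $F_i$ be the total number of firings up to the end of that phase. Put $Y_i=X+\sum_{j\le i}\tau_jT_j$.

The initial flow has $\|\varphi\|_\ell=X$, and a step in phase $j$ moves the flow by at most $\tau_j$ in this norm. Every arc that has fired by the end of phase $i$ had $\ell_a\varphi_a\ge Z\eta_i$ at some moment. Hence
$$Z\eta_iF_i\le Y_i . \tag{5}$$

At a node whose only edge in $H$ is its initial loop, we can choose $\pi_v$ so that $\xi_a=0$ on its single arc. At most $5F_i$ other arcs exist, since a firing adds at most three arcs and involves at most two initial loops. Also, (4) and Lemma A.3 give $w^H\le w+\Lambda_i$. By Lemma A.4, at the end of phase $i$,
$$\mathcal E(\varphi)-\tfrac12b^Tw\le\tfrac52F_i\eta_i^2+\tfrac12\mu\Lambda_i=\tfrac52F_i\eta_i^2+ZX\eta_i .$$

Every flow we consider is also a flow in the network of $E$, so its energy is at least $\frac12b^Tw$. The displayed quantity therefore bounds $2\tau_{i+1}^2T_{i+1}$. Dividing by $2\tau_{i+1}=\eta_i/Q$ and using (5), we get
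$$Y_{i+1}\le\Big(1+\frac{5Q}{2Z}\Big)Y_i+QZX\le\Big(1+\frac1I\Big)Y_i+QZX .$$
The initial energy is at most $X^2/2$, so $Y_0\le X+QX/4\le QZX$. Thus $Y_i\le e(I+1)QZX$ for all $i\le I$.

Since $F_i\le Y_i/(Z\eta_i)$ and $T_i\le QY_i/\eta_i$, both are at most $\nu(Q\log N)^{O(1)}$. The same estimates hold at every moment within a phase. We may therefore declare the size bound $\bar m=k_0+\nu(Q\log N)^{O(1)}$ in advance. It is at most $N^c$ for large $N$, and for bounded $N$ part (2) suffices. Lengths lie in $[1,\sqrt\nu]$, and the energy never increases, so the numerical conditions of Theorem A.5 hold.

The $I+1$ phases take $(k_0+\nu)N^{o(1)}$ time in total. Finally, $\operatorname{vol}(S)\le k_0+2F_I$ obeys the same bound. ∎

### A.3 Repairs and the Schedule

**Proof of Lemma 2.6.** The update counts for $(t,t_1]$ are at most those for $(t_0,t_1]$. So claim (2) follows from Lemmas 2.4 and 2.5 and the non-negativity of $(D-\rho A)^{-1}$. In particular, $|x_v-x^*_{t_1}(v)|\le\lambda+\epsilon'$ for $v\notin S$.

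Each $\tilde g_v$ is $\rho$-Lipschitz. Let $\tilde x$ be the exact fixed point of the problem on $S$, and let $r=\max_{v\in S}|\tilde x_v-x^*_{t_1}(v)|$. Comparing the two fixed-point equations gives $r\le\rho\max\{r,\lambda+\epsilon'\}$. Hence $r\le\lambda+\epsilon'\le B$. It follows that $\|\tilde x\|_\infty\le2B$, so the call to Solve is valid. That call adds an error of at most $\epsilon'$, which proves claim (1).

For the running time, note that $\nu=4B(t_1-t_0)/(\delta\epsilon')=N^{O(1)}$ and $k_0\le\nu$. Setting up the problem on $S$ takes $\operatorname{vol}(S)\log^{O(1)}n$ time. Lemma 2.5(1) and Theorem 2.1 give total time $\nu N^{o(1)}$. Lemma 2.5(2), with plain iteration in place of Solve, gives $\nu\delta^{-1}\log^{O(1)}N$. We use the faster of the two. ∎

**Proof of Lemma 2.7.** The snapshots at level $J$ and at time $0$ have error at most $\epsilon'$. By Lemma 2.6, each lower level adds at most $2\epsilon'$. Its hypothesis $\lambda\le B-\epsilon'$ holds because $2J\epsilon'\le\epsilon\le B$. This proves the first claim.

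Now fix a node $v$ and an update $t$. Let $t_*\le t$ be the last update in which $v$ was refreshed, or $0$ if there is none. By the first claim, $|\hat x_v-x^*_{t_*}(v)|\le(2J+1)\epsilon'$.

Associate Job$(j,t')$ with the dyadic block $(t'-2^j,t']$. Call the block *finished* if $t'+2^j-1\le t$. Consider a finished block contained in $(t_*,t]$. Its job ran entirely after update $t_*$ and did not refresh $v$, so $v$ is not in its set $S$. In particular, $j<J$. The job used $t_0\le t'-2^j$, so Lemma 2.6(2) shows that $x^*(v)$ changes by at most $\epsilon'$ across the block.

All level-$0$ blocks in $(t_*,t]$ are finished. The maximal finished blocks contained in $(t_*,t]$ therefore partition it. Consider such a block at level $j$, with right endpoint $t'$. By maximality, its dyadic parent either starts before $t_*$ or is unfinished.

- The first case occurs for at most one block per level.
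- In the second case, $t+1-3\cdot2^j<t'\le t+1-2^j$, which allows at most two values of $t'$.

The partition thus has at most $3J$ blocks, and
$$|\hat x_v-x^*_t(v)|\le(2J+1)\epsilon'+3J\epsilon'=\epsilon .\qquad∎$$

### A.4 The Lower Bound

**Proof of Theorem 2.9.** Let $k=\lfloor B/(200\delta\epsilon)\rfloor$, so that $k\ge2/\delta\ge4$. Take two stars with $k$ leaves each, and a loop at every node. Set $s=B$ on the leaves of the first star, $s=-B$ on the leaves of the second, and $s=0$ at the centers. The updates alternately insert and delete the edge between the centers.

Equation (2) reads $x^*=\delta D^{\beta-1}s+\rho Px^*$. By uniqueness and symmetry, the leaves of the first star share a value $\lambda$, its center has a value $c$, and the second star has the opposite values. Put $\sigma=2^{\beta-1}B\ge B/2$. Then
$$\lambda=\delta\sigma+\frac\rho2(\lambda+c),\qquad c=\frac{\rho k\lambda}{k+\theta},$$
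where $\theta=\delta$ when the edge is absent and $\theta=2$ when it is present. Solving gives
$$\lambda=\frac{2\delta\sigma}{q_\theta},\qquad q_\theta=\delta(2+\rho)+\frac{\rho^2\theta}{k+\theta}.$$
We have $q_\theta\le3\delta+2/k\le4\delta$ and
$$q_2-q_\delta\ge\frac14\Big(\frac4{3k}-\frac1{2k}\Big)\ge\frac1{5k}.$$
So each update changes $\lambda$ by
$$\frac{2\delta\sigma\,(q_2-q_\delta)}{q_2\,q_\delta}\ge\frac B{80\,\delta k}>2\epsilon .$$
The degrees of the leaves never change. Hence no output value of a leaf is valid both before and after an update, and all $2k$ leaf entries must be rewritten each time. ∎
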